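# ANOMALOUS VARIANCE AND PARAMETRIC INFERENCE FOR SMALL NOISE SELF-STABILIZING DIFFUSIONS NEAR A HYPERBOLIC ATTRACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $d$-dimensional McKean–Vlasov diffusion with smooth dissipative coefficients and noise amplitude $\varepsilon$, started from a point. We assume that the classical drift has a uniformly hyperbolic attractor, and that the interaction linearly stabilizes its typical orbits. We show that this need not keep the variance of order $\varepsilon^2$. The behaviour is governed by an exponent $\kappa\in(0,\infty]$, given by a variational formula in entropies and Lyapunov exponents. The results concern horizons $T=\varepsilon^{-a}$ and starting points in the basin, outside a set of locally vanishing Lebesgue measure. If $a<\kappa$, the largest standard deviation on $[0,T]$ is $\varepsilon T^{1/\kappa+o(1)}$ and a Gaussian expansion holds. For finite $\kappa$, the standard deviation then exceeds $\varepsilon R$ during a fraction $R^{-\kappa+o(1)}$ of the time, for $R=T^\theta$ with $0<\theta<1/\kappa$. If $a\ge\kappa$, no positive power of $\varepsilon$ bounds it. For a known drift, a linear interaction and $a<\kappa$, an explicit estimator of the interaction strength from two paths has error $T^{-\max(1/2,1/\kappa)+o(1)}$. Finally, replacing the law by the Dirac mass at its mean is valid in total variation for $a<\min(4,2\kappa/3)$. This threshold is sharp when the interaction has a nonzero radial cubic term.

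**Keywords and phrases:** McKean–Vlasov equation, Small noise, Long time behaviour, Hyperbolic attractor, Intermittency, Parametric inference.

**AMS Classification.** 60J60, 60H10, 37D20, 37D35, 62M05

## 1. Introduction

A self-stabilizing diffusion describes one member of an infinite population whose members attract each other. When the noise is small and everybody starts at the same point, the population forms a narrow cloud. Its centre carries the information on the classical drift, and its width carries information on the interaction. This paper determines how the width behaves over long times when the centre moves chaotically.

The model is the equation in $\mathbb R^d$

$$dX_t=V(X_t)dt-b(t,X_t)dt+\varepsilon dW_t,\qquad X_0=x,\tag{1}$$

$$b(t,y)=\int\Phi(y-z)\mu_t(dz),\tag{2}$$

where $W$ is a Brownian motion and $\mu_t$ is the law of $X_t$. We write

$$m_t=\mathbb EX_t,\qquad Y_t=X_t-m_t,\qquad \sigma_t^2=\mathbb E|Y_t|^2,\qquad A=D\Phi(0).$$

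Herrmann *et al.* (2008) studied the large deviations of (1). For $d=1$ and a fixed horizon $T$, Genon-Catalot and Larédo (2021a) proved a Gaussian expansion of $X_t$. They showed that one path does not allow consistent estimation of the interaction, and that $\mu_t$ can be replaced by a Dirac mass without asymptotic loss of information. They proposed the multidimensional case as an extension. In Genon-Catalot and Larédo (2021b), still for $d=1$ and for a stable drift, the moment bounds are uniform in time and the interaction is estimated at rate $\sqrt T$.

In higher dimension the flow of $V$ may be unstable everywhere on its attractor, so that only the interaction holds the cloud together. The rigorous results that we know assume a uniformly contracting interaction. See Luçon and Poquet (2020) for diffusions and Sélley and Tanzi (2022) for noiseless coupled maps.

When contraction holds only on average, Teramae and Kuramoto (2001) predicted, from simulations and a heuristic theory, that the moments of the width scale with anomalous powers of $\varepsilon$. De Monte *et al.* (2005) observed this for logistic maps, but only over a finite range of noise levels. The mechanism is known as bubbling (Ashwin *et al.*, 1994; Venkataramani *et al.*, 1996). Tail exponents of the same kind have been proved when the driving process is given in advance, by Kesten (1973) for random recursions and by Keller (2014) for skew products.

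In (1) the driving process is $m_t$. It is deterministic, it is not an orbit of $V$, and the whole law $\mu_t$ acts on it. Small feedback cannot simply be neglected, because an arbitrarily small control can steer a chaotic orbit. The main step of this paper shows that the feedback is small together with two derivatives in the initial point, even during large bursts. We deduce the predicted power law, with its exact exponent, for every uniformly hyperbolic attractor whose typical orbits are stabilized. It holds on all polynomial horizons before the width ceases to be polynomially small.

Section 2 gives the assumptions, the exponent $\kappa$ and an example. Section 3 states the probabilistic results. Section 4 treats estimation of the interaction, and Section 5 the replacement of $\mu_t$ by a Dirac mass. Section 6 contains concluding remarks. All proofs are in the Appendix.

## 2. Recap on hyperbolic attractors and preliminary results

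### 2.1. Preliminaries

Let $\varphi_t$ be the flow of $V$. A *hyperbolic attractor* is a compact, invariant, asymptotically stable set $\Lambda$ with the following properties. It contains no zero of $V$ and has a dense forward orbit. It carries a continuous invariant splitting $E^s\oplus\mathbb RV\oplus E^u$, with $E^s$ uniformly contracted and $E^u$ uniformly expanded. We require $k=\dim E^u\ge1$ and denote the open basin of $\Lambda$ by $\mathcal B$.

Let $\mathcal M$ be the set of invariant probability measures on $\Lambda$. For $\nu\in\mathcal M$, let $h(\nu)$ be the entropy and $\lambda^+(\nu)$ the integrated sum of the positive Lyapunov exponents. One has $\lambda^+(\nu)=\int\psi\,d\nu$ for a continuous function $\psi$, given in Section 7.1. Set

$$\Delta(\nu)=\lambda^+(\nu)-h(\nu),\qquad \mathcal P(G)=\max_{\nu\in\mathcal M}\Big(h(\nu)+\int G\,d\nu\Big).$$

The function $\Delta$ is nonnegative and lower semicontinuous. It vanishes at exactly one measure $\nu_{\rm SRB}$, which describes the orbit of Lebesgue-almost every point of $\mathcal B$ (Bowen and Ruelle, 1975; Fisher and Hasselblatt, 2019).

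### 2.2. Assumptions

- **[H0]** $V$ and $\Phi$ are smooth, with bounded derivatives of every positive order.
- **[H1]** $\Phi$ is odd, $z\cdot\Phi(z)\ge0$, and $y\cdot V(y)\le C-|y|^2/C$ for some $C>0$.
- **[H2]** The flow of $V$ has a hyperbolic attractor $\Lambda$.

Under [H0], equation (1) has a unique strong solution. Small deviations from the centre of the cloud are propagated by

$$\partial_tU_t(y)=(DV(\varphi_ty)-A)U_t(y),\qquad U_0(y)=I.$$

Define $f_\ell=\ell^{-1}\log\|U_\ell\|$ and $\chi(\nu)=\lim_{\ell\to\infty}\int f_\ell\,d\nu$. The last assumption says that typical orbits are stabilized.

- **[H3]** $\chi(\nu_{\rm SRB})<0$.

With $\inf\emptyset=\infty$, put

$$\kappa=\inf\Big\{\frac{\lambda^+(\nu)-h(\nu)}{\chi(\nu)}:\ \nu\in\mathcal M\text{ ergodic},\ \chi(\nu)>0\Big\}.\tag{3}$$

Informally, following $\nu$ for a time $n$ has probability $e^{-n\Delta(\nu)}$ and widens the cloud by $e^{n\chi(\nu)}$. Formula (3) selects the cheapest way to widen it.

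**Lemma 2.1.** *Assume [H0]–[H3]. Then $\kappa>0$, and for each $q\in(0,\kappa)$ there is $\ell$ such that $\mathcal P(qf_\ell-\psi)<0$.*

### 2.3. An example

Let $A=\beta I$ and $k=1$, so that $\chi(\nu)=\lambda^+(\nu)-\beta$. Suppose that $\nu_{\rm SRB}$ does not have maximal entropy. Then

$$\lambda^+(\nu_{\rm SRB})<h_{\rm top}<\lambda_{\max}:=\max_{\nu\in\mathcal M}\lambda^+(\nu),$$

where $h_{\rm top}=\mathcal P(0)$ is the topological entropy.

Assumption [H3] reads $\beta>\lambda^+(\nu_{\rm SRB})$. If $\beta\ge\lambda_{\max}$, then $\kappa=\infty$. Otherwise $q\mapsto\max_\nu(q\chi-\Delta)$ is negative on $(0,\kappa)$ and positive beyond, so $\kappa$ is the unique positive root of

$$\mathcal P((\kappa-1)\psi)=\kappa\beta.$$

In particular, $\kappa<1$ exactly when $\beta<h_{\rm top}$.

To obtain such a drift, suspend an Anosov diffeomorphism of the two-torus having two periodic orbits with different unstable exponents. Embed the suspension in $\mathbb R^d$, add a normal contraction, and take $V(y)=-y$ far away.

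## 3. Properties on long time intervals

We say that a property holds *for typical $x$* if, in every compact subset of $\mathcal B$, the set of initial points where it fails has Lebesgue measure tending to $0$ with $\varepsilon$. The notation $Z=\varepsilon^{s+o(1)}$ means that, for each $\eta>0$, one has $\varepsilon^{s+\eta}\le Z\le\varepsilon^{s-\eta}$ for typical $x$. For random $Z$, these inequalities are required with probability at least $1-\eta$. One-sided bounds and powers of $T$ are read in the same way. Throughout,

$$T=\varepsilon^{-a},\qquad a>0.$$

**Theorem 3.1.** *Assume [H0]–[H3].*

*(i) For every $a>0$,*
$$\sup_{t\le T}\sigma_t=\varepsilon^{(1-a/\kappa)_++o(1)}.$$

*(ii) If $a<\kappa<\infty$ and $R=T^\theta$ with $0<\theta<1/\kappa$, then*
$$\frac1T\,{\rm Leb}\{t\le T:\sigma_t\ge\varepsilon R\}=R^{-\kappa+o(1)}.$$

*(iii) If $a<\kappa$ and $p>0$, then*
$$\frac1T\int_0^T\sigma_t^p\,dt=\varepsilon^p\,T^{(p/\kappa-1)_++o(1)}.$$

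Thus, under [H0]–[H3], the width stays $\varepsilon^{1+o(1)}$ on polynomial horizons if and only if $\chi(\nu)\le0$ for *every* invariant measure. If a single periodic orbit has $\chi>0$, then $\kappa<\infty$ and the width reaches $\varepsilon^{o(1)}$ by time $\varepsilon^{-\kappa}$. As $a\uparrow\kappa$, the power of $\varepsilon$ in (iii) tends to $\min(p,\kappa)$. This is the multiscaling described by Teramae and Kuramoto (2001).

Next, define the Gaussian process

$$dg_t=(DV(m_t)-A)g_t\,dt+dW_t,\qquad g_0=0,$$

and write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$.

**Theorem 3.2.** *Assume [H0]–[H3] and $a<\kappa$. For every $p\ge1$,*

$$\sup_{t\le T}\|\varepsilon g_t\|_p=\varepsilon^{1-a/\kappa+o(1)},\qquad \sup_{t\le T}\|X_t-m_t-\varepsilon g_t\|_p\le\varepsilon^{2(1-a/\kappa)+o(1)}.$$

The expansion of Genon-Catalot and Larédo (2021a) therefore persists, once centred at $m_t$, but its small parameter becomes $\varepsilon T^{1/\kappa}$.

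Both theorems rest on the following control of the feedback. Let $u\mapsto x(u)$ be a smooth curve of initial points with $x(0)=x$. Dots denote derivatives in $u$ at $0$, and $|v|_t^*=\sup_{s\le t}|v_s|$.

**Proposition 3.1.** *Assume [H0]–[H3] and $a<\kappa$, and set $c=(1-a/\kappa)/4$. For typical $x$, all such curves and all $t\le T$,*

$$\begin{aligned}
|\partial_tm_t-V(m_t)|&\le\varepsilon^c,\\
|\partial_t\dot m_t-DV(m_t)\dot m_t|&\le\varepsilon^c|\dot m|^*_t,\\
|\partial_t\ddot m_t-DV(m_t)\ddot m_t-D^2V(m_t)[\dot m_t,\dot m_t]|&\le\varepsilon^c\big(|\ddot m|_t^*+(|\dot m|_t^*)^2\big).
\end{aligned}\tag{4}$$

## 4. Parametric inference from two paths

Let $V$ be known and $\Phi(z)=\beta z$, with $\beta$ unknown. We observe two independent solutions $X^1,X^2$ of (1) on $[0,T]$. The mean cancels in the equation for $\tilde X=X^1-X^2$, which suggests the least squares estimator

$$\hat\beta=-\frac{\int_0^T\tilde X_t\cdot\big(d\tilde X_t-(V(X^1_t)-V(X^2_t))dt\big)}{\int_0^T|\tilde X_t|^2dt}.$$

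It uses neither $m_t$, $\varepsilon$ nor $\kappa$.

**Theorem 4.1.** *Assume [H0]–[H3] at the true value of $\beta$, and $a<\kappa$. Then*

$$|\hat\beta-\beta|=T^{-\max(1/2,\,1/\kappa)+o(1)}.$$

For $\kappa<2$ the rate is faster than $\sqrt T$. As $a\uparrow\kappa$ it approaches $\varepsilon^{-1}$, the fixed-horizon rate for parameters of the classical drift.

**Remark 4.1.** Consider the drift $V(y)-\beta'(y-m_t)$, where the true mean curve is held fixed and only $\beta'$ varies. At $\beta'=\beta$, two paths have Fisher information $2\varepsilon^{-2}\int_0^T\sigma_t^2dt=T^{\max(1,2/\kappa)+o(1)}$, which matches Theorem 4.1. In the full model $m$ also depends on $\beta$, and we do not claim that $\hat\beta$ is optimal there.

## 5. Replacing the law by a Dirac mass

Following Herrmann *et al.* (2008) and Genon-Catalot and Larédo (2021a), we compare (1) with an ordinary diffusion. We centre it at $m_t$ instead of $\varphi_tx$:

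$$d\xi_t=\big(V(\xi_t)-\Phi(\xi_t-m_t)\big)dt+\varepsilon dW_t,\qquad\xi_0=x.$$

Let $\mathbb P^{\varepsilon,T}$ and $\mathbb Q^{\varepsilon,T}$ be the laws of $X$ and $\xi$ on $[0,T]$.

**Theorem 5.1.** *Assume [H0]–[H3], set $a_*=\min(4,2\kappa/3)$ and let $\eta>0$.*

*(i) If $a<a_*$, then $\|\mathbb P^{\varepsilon,T}-\mathbb Q^{\varepsilon,T}\|_{TV}\le\eta$ for typical $x$.*

*(ii) If $a>a_*$ and $\Phi(z)=Az+\beta_3|z|^2z+O(|z|^4)$ with $\beta_3\ne0$, then $\|\mathbb P^{\varepsilon,T}-\mathbb Q^{\varepsilon,T}\|_{TV}\ge1-\eta$ for typical $x$.*

An example for (ii) is $\Phi(z)=\beta z+|z|^2z/(1+|z|^2)$. Since $a_*<\kappa$, one path then detects the error of the Dirac approximation while the cloud is still polynomially small.

## 6. Concluding remarks

For a chaotic drift, the range of validity of small variance theory is decided by atypical invariant measures, through the single number $\kappa$. The same number determines the rate of the least squares estimator and the horizon on which the Dirac approximation can be used.

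The results have three limitations. They require uniform hyperbolicity, so the Lorenz attractor is not covered. They give exponents and not constants. They do not describe the process after time $\varepsilon^{-\kappa}$. In particular, we prove neither that the variance reaches a fixed positive level nor a stationary version of Theorem 3.1(iii). At that stage a non-negligible mass may leave the cloud, and its fate depends on $V$ and $\Phi$ globally.

## 7. Appendix

Constants $C$ do not depend on $\varepsilon$, $x$ or time, and $\varepsilon$ is always small enough. We write $\asymp$ for equality up to such constants, and $O(\varepsilon^\infty)$ for a term that is $O(\varepsilon^j)$ for all $j$.

Fix $x_*\in\mathcal B$ and small balls $O_1\subset O_2\subset O_3$ centred at $x_*$, with radii in ratio $1:2:3$ and $\overline{O_3}\subset\mathcal B$. By compactness, it suffices to treat $x\in O_1$.

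### 7.1. Classical tools and proofs of Section 2

A *$\delta$-path* is a $C^1$ curve with $|\partial_tm_t-V(m_t)|\le\delta$. We use five standard facts. For [D1]–[D4], see Bowen and Ruelle (1975) and Fisher and Hasselblatt (2019).

**[D1]** (Asymptotic stability.) For small $\delta$, all $\delta$-paths from $O_3$ stay in a compact forward invariant set $\mathcal N\subset\mathcal B$. Given $r>0$, if $\delta$ is small enough they are within $r$ of $\Lambda$ after a time depending only on $r$.

**[D2]** (Stable manifolds.) The tangent spaces $E^{cs}(y)$ of the weak stable manifolds form a continuous invariant bundle of codimension $k$ on $\mathcal B$. Let $\pi(y)$ be the orthogonal projection on $E^{cs}(y)^\perp$. There is $\lambda_0>0$ such that, for $y\in\mathcal N$ and $t\ge0$,

$$|D\varphi_tv|\le C|v|\quad(v\in E^{cs}(y)),\qquad|\pi(\varphi_ty)D\varphi_tv|\ge C^{-1}e^{\lambda_0t}|\pi(y)v|\quad(v\in\mathbb R^d).$$

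We set $\psi={\rm tr}(\pi DV)$. By Liouville's formula, the map induced by $D\varphi_t(y)$ between the spaces $(E^{cs})^\perp$ has Jacobian $\exp\int_0^t\psi(\varphi_sy)ds$.

**[D3]** Given $r,L>0$, there are $\delta,\tau_0>0$ with the following property. Let ${\rm dist}(y,\Lambda)\le\delta$. Let $D$ be an $L$-Lipschitz graph through $y$, over the ball of radius $r$ in $E^{cs}(y)^\perp$ and with values in $E^{cs}(y)$. Then for each $z\in\Lambda$ there are $p\in D$ and $\tau\in[0,\tau_0]$ with

$$|\varphi_{\tau+s}p-\varphi_sz|\le re^{-\lambda_0s},\qquad s\ge0.$$

Indeed, transitivity and local product structure give a point of $\Lambda$ near $y$ whose orbit reaches a small local stable manifold of $z$ in bounded time. The local weak stable manifold of this point meets $D$ by transversality.

**[D4]** (Variational principle.) Let $G$ be continuous and $r,\eta>0$. For large $\ell$ there is a finite set $\mathcal S\subset\Lambda$ such that every orbit in $\Lambda$ stays, on $[0,\ell]$, within $r$ of the orbit of a point of $\mathcal S$, and

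$$\sum_{z\in\mathcal S}\exp\int_0^\ell G(\varphi_sz)ds\le e^{\ell(\mathcal P(G)+\eta)}.$$

**[D5]** (Katok, 1980.) Let $\nu$ be ergodic and $\eta>0$. There is $r_1>0$ such that, for large $n$, every set of $\nu$-measure at least $1/2$ contains at least $e^{n(h(\nu)-\eta)}$ points whose orbits on $[0,n]$ are pairwise more than $r_1$ apart in the uniform norm.

**Proof of Lemma 2.1.** By submultiplicativity, $\int f_{2^j}d\nu$ decreases to $\chi(\nu)$. So $\chi$ is bounded and upper semicontinuous. The compact set $\{\chi\ge0\}$ does not contain $\nu_{\rm SRB}$, so $\Delta$ is bounded away from $0$ on it. Hence $\kappa>0$.

Let $0<q<\kappa$. By (3) and [H3], $q\chi-\Delta<0$ on ergodic measures, and therefore on $\mathcal M$ by ergodic decomposition. The compact sets $\{\nu:q\int f_{2^j}d\nu\ge\Delta(\nu)\}$ decrease and have empty intersection. One of them is thus empty. □

### 7.2. The feedback of the law on its mean

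Let $U(t,s)$ be the propagator of the matrix $DV(m_t)-A$.

**Lemma 7.1.** *Given $\ell,\gamma>0$, there are $C,\delta>0$ such that, along every $\delta$-path,*

$$\|U(t,s)\|\le C\exp\int_s^t(f_\ell(m_r)+\gamma)dr.$$

**Proof.** For small $\delta$, Gronwall's lemma gives $\log\|U(r+\ell,r)\|\le\ell(f_\ell(m_r)+\gamma)$. Cut $[s,t]$ into blocks of length $\ell$ and two shorter end pieces, and use submultiplicativity. Then average the logarithmic inequality over the position of the first cut in $[s,s+\ell)$. □

From now on $a<\kappa$ and $c=(1-a/\kappa)/4$. Fix $q\in(0,\kappa)$ with

$$a/q<1-2c.\tag{5}$$

All $q$ close enough to $\kappa$ qualify. By Lemma 2.1 we can choose a bounded Lipschitz function $f=f_{\ell_0}+2\gamma$, with $\gamma>0$, such that $\mathcal P(qf-\psi)<0$. Define

$$\rho_t=\rho_t(x)=\sup_{s\le t}\exp\int_s^tf(m_r)dr\ \ge1.$$

As long as $m$ is an $\varepsilon^c$-path, Lemma 7.1 gives

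$$\|U(t,s)\|\rho_s\le Ce^{-\gamma(t-s)}\rho_t.\tag{6}$$

Call $(x,t)$ *admissible* if $x\in O_3$, $t\le T$ and $\rho_s\le\varepsilon^{2c-1}$ for all $s\le t$. Put

$$\omega_s=\varepsilon^{1-c/4}\rho_s,\qquad S=\inf\{s:|Y_s|\ge\omega_s\}.$$

For an admissible pair, $\varepsilon\le\omega_s\le\varepsilon^{7c/4}$ on $[0,t]$.

**Lemma 7.2.** *Uniformly over admissible $(x,t)$, the mean is an $\varepsilon^c$-path on $[0,t]$ and $\mathbb P(S\le t)=O(\varepsilon^\infty)$. Moreover, for each $p\ge1$,*

$$\|g_t\|_p\le C\rho_t,\qquad\|Y_t\|_p\le C\varepsilon\rho_t,\qquad\|Y_t-\varepsilon g_t\|_p\le C\varepsilon^2\rho_t|\rho|_t^*\le\varepsilon^{1+c}\rho_t.\tag{7}$$

**Proof.** Let $X'$ be an independent copy of $X$. Oddness gives $\mathbb Eb(s,X_s)=0$ and

$$2\mathbb E[X_s\cdot b(s,X_s)]=\mathbb E[(X_s-X'_s)\cdot\Phi(X_s-X'_s)]\ge0.$$

By [H1] and Itô's formula, $\mathbb E|X_s|^2$ is bounded. Hence $y\cdot b(s,y)\ge\mathbb E[X_s\cdot\Phi(y-X_s)]\ge-C(1+|y|)$. A second use of Itô's formula bounds every moment of $X_s$, uniformly in $s\ge0$ and $\varepsilon\le1$.

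We have $\partial_sm_s=\mathbb EV(X_s)=V(m_s)+O(\sigma_s^2)$. Taylor's formula also gives

$$Y_s=\varepsilon g_s+\int_0^sU(s,r)\,O(|Y_r|^2+\sigma_r^2)\,dr.\tag{8}$$

Let $t_1\le t$ be maximal such that $\sigma\le2\omega$ on $[0,t_1]$. On this interval $m$ is an $\varepsilon^c$-path, so (6) holds. Thus the Gaussian vector $g_s=\int_0^sU(s,r)dW_r$ satisfies $\|g_s\|_p\le C\rho_s$.

On a unit interval $\rho$ varies by a bounded factor. By Doob's inequality, the supremum of $|g_s|/\rho_s$ on such an interval has bounded moments of all orders. A union bound shows that $\varepsilon|g|\le\omega/2$ on $[0,t_1]$, outside an event of probability $O(\varepsilon^\infty)$. Outside this event, $S\le t_1$ would imply, by (6) and (8),

$$|Y_S|\le\omega_S/2+C\varepsilon^{7c/4}\omega_S<\omega_S,$$

which is impossible. So $\mathbb P(S\le t_1)=O(\varepsilon^\infty)$. The moment bounds now give $\|Y_s\|_p\le\omega_s+O(\varepsilon^\infty)<2\omega_s$ on $[0,t_1]$. By continuity, $t_1=t$.

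Inserting this bound in (8) gives $\|Y_s\|_p\le C\varepsilon\rho_s$. Inserting the improved bound in (8) completes (7). □

**Lemma 7.3.** *The inequalities (4) hold for every admissible $(x,t)$.*

The derivative of $X_t$ in $x$ may be exponentially large on the rare event $\{S\le t\}$. We damp it after time $S$ and pay for the damping with a Girsanov weight. This kind of control goes back to Bismut (1984); see also Hairer and Mattingly (2006).

**Proof.** *Step 1: a representation of the derivatives.* Let $X^u$ solve (1) from $x(u)$, and let $B(u,s,y)=V(y)-\mathbb E\Phi(y-X_s^u)$. Under [H0], $X^u$ is smooth in $u$ in every $L^p$ on bounded time intervals. For $i=1,2$, set

$$N_i(t)=\sup_{s\le t}\sup_F\big|\partial_u^i\mathbb EF(X_s^u)|_{u=0}\big|<\infty,$$

where $F$ ranges over smooth functions with $F(0)=0$ and first two derivatives bounded by $1$. Then $|\dot B|+|D_y\dot B|\le CN_1$ and $|\ddot B|\le CN_2$.

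Fix a constant $L\ge1+\sup\|D_yB\|$. With $S$ the stopping time of $X=X^0$, define

$$dZ_s^u=\big(B(u,s,Z_s^u)-\zeta_s^u\big)ds+\varepsilon dW_s,\qquad\zeta_s^u=L\mathbf 1_{s\ge S}(Z_s^u-X_s),\qquad Z_0^u=x(u).$$

Then $Z^0=X$. The difference $Z^u-X$ solves an ordinary differential equation, so it and its $u$-derivatives have deterministic bounds on $[0,t]$. In particular,

$$\begin{aligned}
\partial_s\dot Z&=(D_yB-L\mathbf 1_{s\ge S})\dot Z+\dot B,\\
\partial_s\ddot Z&=(D_yB-L\mathbf 1_{s\ge S})\ddot Z+D_y^2B[\dot Z,\dot Z]+2D_y\dot B\,\dot Z+\ddot B,
\end{aligned}\tag{9}$$

with coefficients evaluated at $(0,s,X_s)$. The following quantities are therefore finite:

$$K_1(t)=N_1(t)+\big\||\dot Z|_t^*\big\|_\infty,\qquad K_2(t)=N_2(t)+\big\||\ddot Z|_t^*\big\|_\infty+K_1(t)^2.$$

By Girsanov's theorem, $\mathbb EF(X_s^u)=\mathbb E[F(Z_s^u)\Gamma_s^u]$, where

$$\Gamma_s^u=\exp\Big(\frac1\varepsilon\int_0^s\zeta^u\cdot dW-\frac1{2\varepsilon^2}\int_0^s|\zeta^u|^2dr\Big).$$

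The variables $\dot\Gamma_s$ and $\ddot\Gamma_s$ vanish on $\{S>s\}$. Since $s\le\varepsilon^{-a}$, their $L^4$ norms are at most $\varepsilon^{-C}K_1(s)$ and $\varepsilon^{-C}K_2(s)$. Differentiating, and using Hölder's inequality and Lemma 7.2, we get

$$\begin{aligned}
\partial_u\mathbb EF(X_s^u)|_0&=\mathbb E[DF(X_s)\dot Z_s;S>s]+O(\varepsilon^\infty)K_1(s),\\
\partial_u^2\mathbb EF(X_s^u)|_0&=\mathbb E[DF(X_s)\ddot Z_s+D^2F(X_s)[\dot Z_s,\dot Z_s];S>s]+O(\varepsilon^\infty)K_2(s).
\end{aligned}\tag{10}$$

*Step 2: first derivatives.* On $\{S>s\}$ we have $|X_s-m_s|\le\omega_s$. Applying (10) both to $F$ and to the coordinate functions yields

$$\partial_u\mathbb EF(X_s^u)|_0=DF(m_s)\dot m_s+O(\omega_s)K_1(s).\tag{11}$$

Take $F=V$ and $F=\Phi(y-\cdot)$, componentwise and up to normalization. For $s<S$ we obtain

$$\partial_s\dot m=DV(m)\dot m+O(\omega)K_1,\qquad\dot B=A\dot m+O(\omega)K_1,\qquad D_yB=DV(m)-A+O(\omega).$$

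The first relation is deterministic and holds on all of $[0,t]$. By (9), before time $S$,

$$\partial_s(\dot Z-\dot m)=(DV(m)-A)(\dot Z-\dot m)+O(\omega)K_1,\qquad \dot Z_0=\dot m_0.$$

Hence (6) gives

$$|\dot Z_s-\dot m_s|\le C\omega_sK_1(s),\qquad s\le S\wedge t.\tag{12}$$

After time $S$, the damping in (9) gives $|\dot Z_s|\le|\dot Z_S|+CN_1(s)$. By (11), $N_1(t)\le|\dot m|_t^*+o(1)K_1(t)$. Altogether $K_1(t)\le C|\dot m|_t^*+o(1)K_1(t)$, so $K_1(t)\le C|\dot m|_t^*$. This proves the second inequality of (4).

*Step 3: second derivatives.* From (10), $N_2\le|\ddot m|^*+K_1^2+o(1)K_2$. If $D^3F$ is bounded too, (10) and (12) give

$$\partial_u^2\mathbb EF(X_s^u)|_0=DF(m_s)\ddot m_s+D^2F(m_s)[\dot m_s,\dot m_s]+O(\omega_s)K_2(s).\tag{13}$$

Since $D^2\Phi(0)=0$, it follows from (11) and (13) that, before time $S$,

$$\ddot B=A\ddot m+O(\omega)K_2,\qquad D_y\dot B=O(\omega)K_1,\qquad D_y^2B=D^2V(m)+O(\omega).$$

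Subtract (13) with $F=V$ from the second line of (9), and use (12). This gives

$$\partial_s(\ddot Z-\ddot m)=(DV(m)-A)(\ddot Z-\ddot m)+O(\omega)K_2.$$

So $|\ddot Z-\ddot m|\le C\omega K_2$ up to time $S$. Afterwards, $|\ddot Z_s|\le|\ddot Z_S|+C(N_2+K_1^2)$. As in Step 2, we conclude that $K_2\le C(|\ddot m|^*+(|\dot m|^*)^2)$. Now (13) with $F=V$ is the last inequality of (4). □

### 7.3. Volume estimates

Let $E_0=E^{cs}(x_*)^\perp$. Take $O_3$ so small that $|v|\le2|\pi(x)v|$ for $x\in O_3$ and $v\in E_0$. We work on an affine plane parallel to $E_0$, and call $\Pi$ its intersection with $O_1$. The $k$-dimensional measure on the plane is written $|\cdot|$. All estimates are uniform in the plane, so by Fubini's theorem they give statements about typical $x$. Set

$$M_t=D_xm_t|_{E_0},\qquad J_t=\det(M_t^\top M_t)^{1/2}.$$

**Lemma 7.4.** *There is $\lambda\in(0,\lambda_0]$ such that, for admissible $(x,t)$, $s\le t$ and $v\in E_0$:*

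*(a) $|M_sv|\le Ce^{-\lambda(t-s)}|\pi(m_t)M_tv|$;*

*(b) $\big|\log(J_t/J_s)-\int_s^t\psi(m_r)dr\big|\le C+o(1)(t-s)$;*

*(c) $|\partial_v\log J_t|\le C|M_tv|$.*

**Proof.** (a) Write $v_j=D\varphi_jv$. Then $(I-\pi)v_{j+1}=D\varphi_1(I-\pi)v_j+(I-\pi)D\varphi_1\pi v_j$. Iterating this identity and using [D2] gives a constant $C_0\ge1$ with

$$|D\varphi_sv|\le C_0(|v|+|\pi D\varphi_sv|).$$

Consider the cones $\{|v|\le4C_0|\pi v|\}$. For $\ell$ large, every $v$ in a cone satisfies $|\pi D\varphi_\ell v|\ge4|v|$, and therefore $|D\varphi_\ell v|\le2C_0|\pi D\varphi_\ell v|$.

Let $\dot m_s=M_sv$ and $C_1=2\sup_{s\le\ell}\|D\varphi_s\|$. Suppose that $\dot m_{j\ell}$ lies in the cone and that $|\dot m|^*_{j\ell}\le C_1|\dot m_{j\ell}|$, as is the case for $j=0$. By (4) and Gronwall's lemma, for $s\le\ell$,

$$m_{j\ell+s}=\varphi_sm_{j\ell}+O(\varepsilon^c),\qquad\dot m_{j\ell+s}=D\varphi_s(m_{j\ell})\dot m_{j\ell}+O(\varepsilon^c)|\dot m_{j\ell}|.$$

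Since $\pi$ is uniformly continuous, both properties pass to $j+1$, and $|\dot m_{(j+1)\ell}|\ge2|\dot m_{j\ell}|$. Within a block, [D2] gives $|\pi\dot m_{j\ell+s}|\ge|\dot m_{j\ell}|/C$. This proves (a).

(b) By (a), $J_t\asymp|\det\pi(m_t)M_t|$. By (a) and (4), for $0\le r\le1$ the map $(\pi M_{s+r})(\pi M_s)^{-1}$ differs by $o(1)$ from the map induced by $D\varphi_r(m_s)$. Multiply the Jacobians over consecutive unit intervals and use [D2].

(c) Consider curves in the plane with a fixed nonzero velocity at $x$. Adding $v'\in E_0$ to the acceleration adds $M_sv'$ to $\ddot m_s$. By (a), exactly one acceleration makes $\pi(m_t)\ddot m_t=0$. Let $\Omega_t$ be the value of $|\ddot m|_t^*$ for this choice. We claim that

$$\Omega_t\le C|\dot m_t|^2.\tag{14}$$

Take the acceleration attached to a time $s$, and let $s\le s'\le\min(s+\ell',t)$. Since $\ddot m_s\in E^{cs}(m_s)$, we get from (4), (a) and [D2]

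$$|\ddot m|_{s'}^*\le C_2\Omega_s+C(\ell')|\dot m_s|^2,$$

with $C_2$ independent of $\ell'$ once $\varepsilon$ is small. By (a), switching to the acceleration attached to $s'$ multiplies the left side by at most a constant independent of $\ell'$. Also $|\dot m_s|\le Ce^{-\lambda(s'-s)}|\dot m_{s'}|$. For $\ell'$ large, it follows that

$$\frac{\Omega_{s+\ell'}}{|\dot m_{s+\ell'}|^2}\le\frac12\frac{\Omega_s}{|\dot m_s|^2}+C.$$

A shorter step obeys the same inequality with a constant in place of $1/2$. As $\Omega_0=0$, (14) follows.

The function $\Theta_s=\partial_s\log J_s$ does not depend on the coordinates used on the plane. For a given $s$, choose quadratic coordinates centred at $x$ in which, at the origin, $Dm_s$ is an isometry and $\pi(m_s)D^2m_s=0$. By (a), (14), polarization and (4), the first two derivatives of $m_s$ and of $\partial_sm_s$ are bounded at the origin. Since

$$\Theta_s={\rm tr}\big((Dm_s^\top Dm_s)^{-1}Dm_s^\top D\partial_sm_s\big),$$

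its gradient is bounded there too. In the original coordinates this reads $|\partial_v\Theta_s|\le C|M_sv|$. Integrate over $s\le t$, using $J_0=1$ and (a). □

Let $d_t(x,x')=\sup_{s\le t}|m_s(x)-m_s(x')|$, and let $B_t(x,r)$ be the open ball of the plane for this distance. Call $(x,t)$ *safe* if $x\in O_2$, $t\le T$ and $\rho_s(x)\le\varepsilon^{2c-1}/4$ for $s\le t$. The next lemma is an analogue for the mean of the volume lemma of Bowen and Ruelle (1975).

**Lemma 7.5.** *There is $r_0>0$ such that the following holds for safe $(x,t)$. The map*

$$\Psi_t(x')=\pi(m_t(x))(m_t(x')-m_t(x))$$

*has a smooth right inverse $\Xi_t$ on the ball of radius $2r_0$ in $E^{cs}(m_t(x))^\perp$, with $\Xi_t(0)=x$ and*

$$\|D(m_s\circ\Xi_t)\|\le Ce^{-\lambda(t-s)},\qquad s\le t.\tag{15}$$

*For $r\le r_0$ and $x'\in B_t(x,r)$,*

$$|m_s(x')-m_s(x)|\le Cre^{-\lambda(t-s)},\qquad J_t(x')\asymp J_t(x),\qquad|B_t(x,r)|\asymp r^k/J_t(x).\tag{16}$$

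**Proof.** Lift a segment $u\mapsto uv$, $0\le u\le1$, $|v|<2r_0$, through $\Psi_t$, starting from $x$. Let $C$ be the constant of Lemma 7.4(a). Suppose that the lifted point $x'$ satisfies

$$|m_s(x')-m_s(x)|\le3C|v|e^{-\lambda(t-s)},\qquad s\le t.$$

If $r_0$ is small, then $(x',t)$ is admissible, because $f$ is Lipschitz. Also $\pi(m_t(x'))$ is close to $\pi(m_t(x))$. So Lemma 7.4(a) shows that $D\Psi_t(x')$ is invertible, with $\|M_s(D\Psi_t)^{-1}\|\le2Ce^{-\lambda(t-s)}$.

Integration improves the constant $3C$ to $2C$, so the lift exists up to $u=1$. It solves a differential equation depending smoothly on $v$. Its endpoint defines $\Xi_t(v)$, and (15) holds. Lemma 7.4(c) gives $J_t\circ\Xi_t\asymp J_t(x)$, so the Jacobian of $\Xi_t$ is $\asymp1/J_t(x)$.

Let $x'\in B_t(x,r)$. The set of $s\in[0,t]$ with $\Xi_s(\Psi_s(x'))=x'$ contains $0$ and is closed by continuity. It is also open, since $\Psi_{s'}$ is injective on a fixed neighbourhood of $x'$ for $s'$ near such an $s$. Hence

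$$\Xi_t(\{|v|<r/C\})\subset B_t(x,r)\subset\Xi_t(\{|v|<r\}),$$

and (16) follows. □

### 7.4. Frequency of bursts

We now count dynamical balls, as in the large deviation arguments of Young (1990). Let $G_t$ be the set of $x\in\Pi$ such that $(x,t)$ is safe.

**Lemma 7.6.** *For $t\le T$, one has $\int_{G_t}\rho_t^q\,dx\le C$. Consequently, for each $\eta>0$, outside a subset of $\Pi$ of measure $o(1)$,*

$$\sup_{t\le T}\rho_t\le T^{1/q}\varepsilon^{-\eta},\qquad\int_0^T\rho_t^q\,dt\le T\varepsilon^{-\eta}.\tag{17}$$

**Proof.** Write $H=qf-\psi$ and $\mathcal P(H)=-4\gamma'<0$. With $j=\lfloor t\rfloor$ we have $\rho_t^q\le C\sum_{i=0}^j\exp(q\int_i^jf(m_s)ds)$. It is therefore enough to show, for integers $i\le j\le T$, that

$$\int_{G_j}\exp\Big(q\int_i^jf(m_s)ds\Big)dx\le Ce^{-\gamma'(j-i)}.\tag{18}$$

Fix $r\le r_0/3$ such that $H$ varies by at most $\gamma'$ between points of $\mathcal N$ at distance at most $r$. Apply [D4] with $r/2$ and $\gamma'$ to obtain $\ell$ and $\mathcal S$. By [D1], after a fixed time, every piece of length $\ell$ of an $\varepsilon^c$-path stays within $r$ of the orbit of some $z\in\mathcal S$.

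Let $(x_\alpha)$ be a maximal $r$-separated subset of $G_j$ for $d_i$. The balls $B_i(x_\alpha,r/2)$ are disjoint and lie in a bounded set, so $\sum_\alpha1/J_i(x_\alpha)\le C$.

For each $\alpha$, let $(x_{\alpha n})_n$ be a maximal $3r$-separated subset of $G_j\cap B_i(x_\alpha,r)$ for $d_j$. Code $x_{\alpha n}$ by the points of $\mathcal S$ that its mean follows on consecutive blocks of length $\ell$ in $[i,j]$. Two end pieces of bounded length remain. Code them by a fixed finite $r$-net of Lipschitz curves.

Two points with the same $\alpha$ and the same code are at $d_j$-distance at most $2r$, and so coincide. Thus

$$\sum_n\exp\int_i^jH(m_s(x_{\alpha n}))ds\le Ce^{-2\gamma'(j-i)}.$$

The balls $B_j(x_{\alpha n},3r)$ cover $G_j$. By (16), $\int_i^jf(m_s)ds$ varies by at most $C$ on each of them. By (16) and Lemma 7.4(b), each has measure at most

$$\frac C{J_i(x_\alpha)}\exp\Big(\gamma'(j-i)-\int_i^j\psi(m_s(x_{\alpha n}))ds\Big).$$

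Summing over $n$ and $\alpha$ proves (18).

For (17) we may take $\eta$ small, so that $R'=T^{1/q}\varepsilon^{-\eta}\le\varepsilon^{2c-1}/4$ by (5). If $\rho$ first reaches $R'$ at a time $t\le T$, then $x\in G_{\lfloor t\rfloor}$ and $\rho_{\lfloor t\rfloor}\ge R'/C$. Such $x$ form a set of measure at most $CT(R')^{-q}=o(1)$. The second bound follows from Fubini's theorem and Markov's inequality on $G_T$. □

**Lemma 7.7.** *Let $\kappa<\infty$, $R=T^\theta$ and $0<\kappa\theta<\theta_1\le1$. Uniformly over intervals $I\subset[0,T]$ of length $T^{\theta_1}$,*

$$\big|\{x\in\Pi:\|U(t,s)\|<R\text{ for all }s\le t\text{ in }I\}\big|\longrightarrow0.$$

**Proof.** Choose $\theta'>\theta$ and an ergodic $\nu$ with $\chi=\chi(\nu)>0$ and $\theta'\Delta/\chi<\theta_1$, where $\Delta=\Delta(\nu)$. Choose $\iota>0$ with $(1-2\iota)\theta'>\theta$, and set

$$n=(\theta'/\chi)\log T.$$

Let $\eta>0$ be small in terms of all these choices and of $\lambda$, $c$ and $q$. Let $\mathcal E$ be the set in the statement, restricted to the points that satisfy (17). It suffices to prove that $|\mathcal E|\to0$.

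*Step 1: orbits that produce a burst.* Put $U^z(t,s)=U_{t-s}(\varphi_sz)$. For large $n$, on a set of $z$ of $\nu$-measure at least $1/2$, we have for all $0\le s\le t\le n$

$$\|U^z(t,s)\|\le e^{\chi(t-s)+\eta n},\qquad\|U^z((1-\iota)n,\iota n)\|\ge e^{\chi(1-2\iota)n-\eta n},\tag{19}$$

$$\int_s^tf(\varphi_rz)dr\le n(\Delta/q+\eta),\qquad\int_0^n\psi(\varphi_rz)dr\le n(\lambda^+(\nu)+\eta).\tag{20}$$

The first bound follows from Lemma 7.1 and Birkhoff's theorem, applied to an $f_\ell$ whose integral is close to $\chi$. The second follows from Kingman's theorem and invariance. The last two follow from Birkhoff's theorem, since $\mathcal P(qf-\psi)<0$ implies $\int f\,d\nu<\Delta/q$.

By [D5], this set contains a set $\mathcal Z$ of at least $e^{n(h(\nu)-\eta)}$ points whose orbits are $r_1$-separated on $[0,n]$.

Suppose that, for some $z\in\mathcal Z$ and some $t'$, a mean path satisfies

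$$|m_{t'+s}-\varphi_sz|\le e^{-4\eta n},\qquad\iota n\le s\le(1-\iota)n.\tag{21}$$

Multiply both propagators by $e^{-\chi(t-s)}$. By (19) and Duhamel's formula, the normalized propagator of $m$ is bounded by $2e^{\eta n}$ on this interval. It differs from that of $z$ by at most $Cne^{-2\eta n}$. So the propagator of $m$ across the interval has norm at least $\frac12e^{\chi(1-2\iota)n-\eta n}\ge R$. Hence no point of $\mathcal E$ satisfies (21) on a subinterval of $I$.

*Step 2: following these orbits.* Let $x\in\mathcal E$. Let $t\in I$ be at distance at least $\log^2T$ from the ends of $I$, and assume $\rho_t(x)\le\varepsilon^{-\eta}$. Fix $r$ small compared with $r_0$ and $r_1$.

We claim that for each $z\in\mathcal Z$ there are $\tau_z\le\tau_0$ and $x_z\in B_t(x,r_0/4)$ such that $(x_z,t+\tau_z+n)$ is safe and

$$|m_{t+\tau_z+s}(x_z)-\varphi_sz|\le re^{-\lambda s}+\varepsilon^{c/2},\qquad0\le s\le n.\tag{22}$$

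By (15) and [D1], we can apply [D3] to the graph $m_t\circ\Xi_t(\{|v|<r\})$. This gives $\tau_z$ and a point $p=m_t(x^0)$. Write $p_s=\varphi_sp$.

We now correct the initial point every $\ell$ time units. Given $x^{j-1}$, set

$$y_j=m_{t+j\ell}(x^{j-1}),\qquad e_j=y_j-p_{j\ell},\qquad x^j=\Xi_{t+j\ell}(-\pi(y_j)e_j),$$

where the chart is based at $x^{j-1}$. Then $m_{t+j\ell}(x^j)-p_{j\ell}$ belongs to $E^{cs}(y_j)$ and has norm at most $C|e_j|$. By [D2], (4) and Taylor's formula,

$$|e_{j+1}|\le C_3|e_j|+C(\ell)(|e_j|^2+\varepsilon^c),\qquad e_0=0,$$

with $C_3$ independent of $\ell$.

We stop at the first $j$ with $j\ell\ge\tau_z+n$, and call the last point $x_z$. As $n$ is a constant times $\log(1/\varepsilon)$, we can fix $\ell$ so large that $(C_3+2)^j\le\varepsilon^{-c/4}$ throughout. By induction, $|e_j|\le C\varepsilon^{3c/4}$. By (15), all the corrections together move the mean at any time by at most $Cn\varepsilon^{3c/4}$. At times $s\le t$, this bound carries the further factor $e^{-\lambda(t-s)}$.

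It remains to check, within the same induction, that the pairs used are safe. Before time $t$, the exponential factors give $\rho_s(x^j)\le C\rho_s(x)\le CT^{1/q}\varepsilon^{-\eta}$. After time $t$ and up to the end of the next block, (20) gives

$$\rho_s(x^j)\le C\rho_t(x)e^{n(\Delta/q+\eta)}\le CT^{1/q}\varepsilon^{-\eta}e^{\eta n}.$$

By (5), both bounds are below $\varepsilon^{2c-1}/4$ when $\eta$ is small. Also $x^j\in O_2$. The claim follows.

*Step 3: the measure of these initial points.* Put $B^z=B_{t+\tau_z+n}(x_z,r)\subset B_t(x,r_0/2)$. By (16) and (22), every point of $B^z$ satisfies (21) with $t'=t+\tau_z$ and with half the allowed error, provided $\eta$ is small. By (16), (20), (22) and Lemma 7.4(b),

$$|B^z|\ge\frac{e^{-n(\lambda^+(\nu)+2\eta)}}{CJ_t(x)}.$$

Suppose that $B^z$ meets $B^{z'}$ and that $|\tau_z-\tau_{z'}|\le r/\sup|\partial_sm_s|$. Then the orbits of $z$ and $z'$ stay within $7r<r_1$ of each other on $[0,n]$, so $z=z'$. The balls therefore overlap a bounded number of times, and

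$$\Big|\bigcup_{z\in\mathcal Z}B^z\Big|\ge C^{-1}e^{-n(\Delta+3\eta)}|B_t(x,r_0)|.\tag{23}$$

*Step 4: conclusion.* Take times $t_1<\dots<t_N$ in $I$, spaced by $\log^2T$ and at least that far from its ends, with $N\asymp T^{\theta_1}/\log^2T$. Let $\mathcal E_j=\{x\in\mathcal E:\rho_{t_j}(x)\le\varepsilon^{-\eta}\}$. By Lemma 7.6, $|\mathcal E_j|\ge|\mathcal E|-C\varepsilon^{q\eta}$.

Choose a maximal $r_0$-separated subset of $\mathcal E_j$ for $d_{t_j}$. The balls of radius $r_0$ around its points cover $\mathcal E_j$, and those of radius $r_0/2$ are disjoint. Let $\mathcal H_j$ be the union of the sets (23) built at these points. Then

$$|\mathcal H_j|\ge C^{-1}e^{-n(\Delta+3\eta)}|\mathcal E_j|.$$

The sets $\mathcal H_j$ are disjoint. Indeed, let $x'\in\mathcal H_i\cap\mathcal H_j$ with $i<j$. Then $x'\in B_{t_j}(x,r_0)$ for some $x\in\mathcal E$. By (16), the means of $x$ and $x'$ differ by $O(\varepsilon^\infty)$ up to time $t_i+\tau_0+n$. Since $x'\in\mathcal H_i$, the point $x$ satisfies (21), which contradicts Step 1.

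Thus $\sum_j|\mathcal H_j|\le C$, and

$$|\mathcal E|\le C\varepsilon^{q\eta}+Ce^{n(\Delta+3\eta)}T^{-\theta_1}\log^2T.$$

This tends to $0$, because $\theta'\Delta/\chi<\theta_1$ and $\eta$ is small. □

### 7.5. Proofs of Section 3

**Proof of Proposition 3.1.** By (5) and (17), $(x,T)$ is admissible for typical $x$. Apply Lemma 7.3. □

**Proof of Theorems 3.1 and 3.2.** Let $a<\kappa$ and $w_t=\|g_t\|_2$. For typical $x$, (7) gives

$$w_t+\sigma_t/\varepsilon\le C\rho_t,\qquad|\sigma_t/\varepsilon-w_t|\le\varepsilon^c\rho_t.\tag{24}$$

We prove Theorem 3.1 for $\sigma_t$ and for $\varepsilon w_t$ together.

*Upper bounds.* By (17),

$${\rm Leb}\{t\le T:\rho_t\ge R\}\le T\varepsilon^{-\eta}R^{-q},\qquad\int_0^T\rho_t^p\,dt\le T\varepsilon^{-\eta}(T^{1/q}\varepsilon^{-\eta})^{(p-q)_+}.\tag{25}$$

We may take $q$ arbitrarily close to $\kappa$ and $\eta$ arbitrarily small, while $c$ stays fixed. Hence (17), (24) and (25) give all the upper bounds in Theorem 3.1. The bound on the remainder in Theorem 3.2 follows from (7) and (17).

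*Lower bound in (ii).* Take $\theta_0>\theta$ close to $\theta$, and $\theta_1\in(\kappa\theta_0,1)$ close to $\kappa\theta$. Cut $[0,T]$ into $\lfloor T^{1-\theta_1}\rfloor$ intervals of length $T^{\theta_1}$ and a remainder. By Lemma 7.7 and Markov's inequality, for typical $x$ at least half of these intervals contain times $s\le t$ with $\|U(t,s)\|\ge T^{\theta_0}$.

The generator of $U$ is bounded, so $t-s\ge2$. Since $w_{t'}^2\ge\int_s^{s+1}\|U(t',r)\|^2dr$, we get $w_{t'}\ge T^{\theta_0}/C$ for $t'\in[t-1,t]$. Thus $w\ge2R$ on a set of times of measure at least $T^{1-\theta_1}/4$.

By (25), the times where $\rho\ge R\varepsilon^{-c}$ have measure at most $T^{1-q\theta}\varepsilon^{qc-\eta}$. This is $o(T^{1-\theta_1})$ if $q$ is close to $\kappa$, $\theta_1$ is close to $\kappa\theta$ and $\eta$ is small. At the remaining times, (24) gives $\sigma\ge\varepsilon R$. This proves (ii).

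*Lower bounds in (i) and (iii).* For $t\ge1$ we have $w_t\ge1/C$. By (24) and (25), $\sigma_t\ge\varepsilon/C$ outside a set of times of measure $o(T)$. This settles (i) for $\kappa=\infty$, and (iii) for $p\le\kappa$. The other cases follow from (ii) on letting $\theta\uparrow1/\kappa$.

For $a\ge\kappa$, statement (i) follows from monotonicity in $T$ and the uniform bound on $\mathbb E|X_t|^2$. Finally, $\|g_t\|_p\asymp w_t$ because $g_t$ is Gaussian, which completes Theorem 3.2. □

We record a consequence. For each $p>0$, if $q$ is close enough to $\kappa$, then for typical $x$

$$\int_0^Tw_t^p\,dt=T^{\max(1,p/\kappa)+o(1)},\qquad\int_0^T\rho_t^p\,dt\le\varepsilon^{-c}\int_0^Tw_t^p\,dt.\tag{26}$$

### 7.6. Proofs of Sections 4 and 5

We use the inequality of Carbery and Wright (2001). If $Q$ is a nonzero polynomial of degree at most two in Gaussian variables, or an $L^2$ limit of such polynomials, then

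$$\mathbb P(|Q|\le\delta\|Q\|_2)\le C\sqrt\delta,\tag{27}$$

with a universal constant. Together with Markov's inequality, this says that $|Q|$ has the exact order $\|Q\|_2$ in probability. For a nonnegative quadratic form, $\|Q\|_2\asymp\mathbb EQ$.

**Proof of Theorem 4.1.** Let $\tilde W=W^1-W^2$, $\tilde g=g^1-g^2$ and $\mathcal I=\int_0^Tw_t^2dt$. Equation (1) gives

$$\hat\beta-\beta=-\frac{\int_0^T(\tilde X_t/\varepsilon)\cdot d\tilde W_t}{\int_0^T|\tilde X_t/\varepsilon|^2dt}.$$

By (7) and (26), $\mathbb E\int_0^T|\tilde X_t/\varepsilon-\tilde g_t|^2dt\le4\varepsilon^c\mathcal I$. Replacing $\tilde X/\varepsilon$ by $\tilde g$ therefore changes the numerator by $o_P(\mathcal I^{1/2})$ and the denominator by $o_P(\mathcal I)$.

By (27), the variables $\int_0^T\tilde g\cdot d\tilde W$ and $\int_0^T|\tilde g|^2dt$ have the exact orders $\mathcal I^{1/2}$ and $\mathcal I$. So $|\hat\beta-\beta|$ has the exact order $\mathcal I^{-1/2}$, and (26) concludes. □

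**Proof of Theorem 5.1.** Set $D_t=b(t,X_t)-\Phi(Y_t)$. By Girsanov's formula, under $\mathbb P^{\varepsilon,T}$,

$$\log\frac{d\mathbb P^{\varepsilon,T}}{d\mathbb Q^{\varepsilon,T}}=-\frac1\varepsilon\int_0^TD_t\cdot dW_t+\frac1{2\varepsilon^2}\int_0^T|D_t|^2dt.\tag{28}$$

(i) Since $\Phi(z)=Az+O(|z|^3)$ and $\mathbb EY_t=0$, we have $|D_t|\le C(|Y_t|^3+\mathbb E|Y_t|^3)$. By (7), the Kullback–Leibler divergence is at most $C\varepsilon^4\int_0^T\rho_t^6dt$. The condition $a<a_*$ is equivalent to $a\max(1,6/\kappa)<4$. So the divergence tends to $0$ by (25), and Pinsker's inequality applies.

(ii) Total variation increases with $T$, so we may assume $a_*<a<\kappa$. Expanding the cubic term gives

$$D_t=\beta_3\Big(\big(\sigma_t^2I+2\mathbb E[Y_tY_t^\top]\big)Y_t-\mathbb E[|Y_t|^2Y_t]\Big)+O(|Y_t|^4+\mathbb E|Y_t|^4).$$

Put $\Sigma_t=w_t^2I+2\mathbb E[g_tg_t^\top]$, so that $w_t^2I\le\Sigma_t\le3w_t^2I$. The third moments of $g_t$ vanish, and (7) yields

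$$\|D_t-\beta_3\varepsilon^3\Sigma_tg_t\|_2\le C\varepsilon^{3+c}\rho_t^3.$$

By (27), $\int_0^T|\Sigma_tg_t|^2dt$ has the exact order $\int_0^Tw_t^6dt$. By (26), the error term is negligible in comparison. Hence

$$\varepsilon^{-2}\int_0^T|D_t|^2dt=\varepsilon^4\,T^{\max(1,6/\kappa)+o(1)}\longrightarrow\infty$$

in probability. This quantity is the bracket of the martingale in (28). Writing that martingale as a time-changed Brownian motion shows that (28) tends to $+\infty$ in $\mathbb P^{\varepsilon,T}$-probability.

For any $K$, the event that (28) exceeds $K$ thus has $\mathbb P^{\varepsilon,T}$-probability tending to $1$, and $\mathbb Q^{\varepsilon,T}$-probability at most $e^{-K}$. This proves (ii). □

## References

[1] Ashwin, P., Buescu, J. and Stewart, I. (1994). Bubbling of attractors and synchronisation of chaotic oscillators. *Phys. Lett. A* **193**, 126–139.

[2] Bismut, J.-M. (1984). *Large Deviations and the Malliavin Calculus*. Birkhäuser, Boston.

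[3] Bowen, R. and Ruelle, D. (1975). The ergodic theory of Axiom A flows. *Invent. Math.* **29**, 181–202.

[4] Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233–248.

[5] De Monte, S., d'Ovidio, F., Chaté, H. and Mosekilde, E. (2005). Effects of microscopic disorder on the collective dynamics of globally coupled maps. *Physica D* **205**, 25–40. arXiv:nlin/0511037.

[6] Fisher, T. and Hasselblatt, B. (2019). *Hyperbolic Flows*. European Mathematical Society.

[7] Genon-Catalot, V. and Larédo, C. (2021a). Probabilistic properties and parametric inference of small variance nonlinear self-stabilizing stochastic differential equations. *Stoch. Proc. Appl.* **142**, 513–548.

[8] Genon-Catalot, V. and Larédo, C. (2021b). Parametric inference for small variance and long time horizon McKean–Vlasov diffusion models. *Electron. J. Stat.* **15**, 5811–5854.

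[9] Hairer, M. and Mattingly, J. C. (2006). Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.* **164**, 993–1032.

[10] Herrmann, S., Imkeller, P. and Peithmann, D. (2008). Large deviations and a Kramers' type law for self-stabilizing diffusions. *Ann. Appl. Probab.* **18**, 1379–1423.

[11] Katok, A. (1980). Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS* **51**, 137–173.

[12] Keller, G. (2014). Stability index for chaotically driven concave maps. *J. London Math. Soc.* **89**, 603–622.

[13] Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131**, 207–248.

[14] Luçon, E. and Poquet, C. (2020). Emergence of oscillatory behaviors for excitable systems with noise and mean-field interaction: a slow-fast dynamics approach. *Comm. Math. Phys.* **373**, 907–969.

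[15] Sélley, F. M. and Tanzi, M. (2022). Synchronization for networks of globally coupled maps in the thermodynamic limit. *J. Stat. Phys.* **189**. arXiv:2110.05618.

[16] Teramae, J. and Kuramoto, Y. (2001). Strong desynchronizing effects of weak noise in globally coupled systems. *Phys. Rev. E* **63**, 036210. arXiv:nlin/0102006.

[17] Venkataramani, S. C., Hunt, B. R. and Ott, E. (1996). Bubbling transition. *Phys. Rev. E* **54**, 1346–1360.

[18] Young, L.-S. (1990). Some large deviation results for dynamical systems. *Trans. Amer. Math. Soc.* **318**, 525–543.
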